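# Sphere-Packing Bound for Covariant Quantum Channels with Entangled Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove sphere-packing bounds for classical communication over covariant quantum channels, allowing codewords entangled across all channel uses. For every irreducibly covariant channel that is entanglement-breaking, Hadamard, depolarizing, or a unital qubit channel, the reliability function equals the single-letter sphere-packing exponent between the critical rate and capacity. For depolarizing and unital qubit channels, we determine the optimal error probability in this range up to constant factors; the pre-factor is $n^{-(1+|E_{\rm sp}'(R)|)/2}$. If such a channel also has a positive definite Choi matrix, then at every blocklength and code size, entangled codes obey the classical sphere-packing bound up to a constant number of message bits.

## 1. Introduction

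Below capacity, the optimal probability of decoding error decays exponentially in the blocklength $n$. The rate of decay is the *reliability function*. For classical channels, it equals the sphere-packing exponent $E_{\rm sp}(R)$ above a critical rate [2]. For the binary symmetric channel, even the polynomial pre-factor is known [3, 4].

For classical-quantum channels, Dalai [5] proved the sphere-packing bound. Renes [6] and Li and Yang [7] showed that it is attained above the critical rate; see also [8]. Cheng, Hsieh and Tomamichel [1] obtained the pre-factor $n^{-(1+|E_{\rm sp}'(R)|)/2}$ for channels with a cyclic symmetry. They asked whether this refined bound extends to quantum channels that are covariant under a compact group.

The new difficulty is entanglement. The output of an entangled codeword is not a product state, so the large deviation estimates behind these converses do not apply. Some hypothesis beyond covariance is also necessary. Hastings' counterexample to additivity [9] can be made covariant [10], and its capacity then exceeds the rate at which the single-letter exponent vanishes.

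We therefore consider four standard families with additive capacity: entanglement-breaking [11], Hadamard [12], unital qubit [13] and depolarizing channels [14]. Additivity of Rényi entropies gives strong converses [15]. It does not by itself give a sphere-packing bound, because moments do not bound a tail probability from below.

The closest work is that of Song, Wang, Tomamichel and Fang [16]. They conjectured that every output of $n$ depolarizing channels is majorized by the output of a pure product input. They proved the corresponding inequality for $\log\det(\mathbb 1+t\,\cdot\,)$, deduced majorization up to an additive error $O(n^{-1/2})$, and obtained third-order expansions, also for unital qubit channels. Song and Fang [17] obtained second-order expansions for entanglement-breaking and Hadamard channels. These results concern a fixed error probability. An additive error of order $n^{-1/2}$ gives no information on exponentially small ones.

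We prove three results.

1. For irreducibly covariant channels in all four families, the reliability function equals $E_{\rm sp}$ above the critical rate. For depolarizing and unital qubit channels, the converse can also be deduced from the determinant inequality of [16], although we have not found it stated. For the other two families we prove a new chain rule for determinants.
2. The refined bound of [1] holds, up to a constant factor, for all depolarizing and unital qubit channels. It is attained above the critical rate.
3. For such channels with a positive definite Choi matrix, the majorization conjecture of [16] holds up to a constant factor in the number of eigenvalues, uniformly over the whole spectrum.

The last two results need more than the determinant inequality, which loses a factor of order $n$ on the largest eigenvalues. The further ingredients are a truncation argument, a sharper trace inequality of Lieb–Thirring type, and a proof that the output spectrum has no large gaps.

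Section 2 contains the notation and the main results. Section 3 studies the output spectrum, Section 4 proves the theorems, and Section 5 discusses what remains open.

## 2. Notation and Main Results

### 2.1. Notation

All spaces are finite-dimensional, logarithms are natural, and $\log_+=\max\{\log,0\}$. Let $\mathcal N$ be a quantum channel with output dimension $d\ge2$, and put $D=d^n$. An *$n$-output* is a state $\mathcal N^{\otimes n}(\rho)$ with $\rho$ arbitrary. The only $0$-output is the number $1$.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a state $\omega$, and $\omega\wedge\theta$ for the function $\min\{x,\theta\}$ applied to $\omega$. For $u\geq0$, define
$$T_u(\omega):=\min\{\operatorname{Tr}[\omega(\mathbb 1-\Lambda)]:0\le\Lambda\le\mathbb 1,\ \operatorname{Tr}\Lambda\le u\}.$$
For integers $k$, we have $T_k(\omega)=\sum_{i>k}\lambda_i$. The map $u\mapsto T_u(\omega)$ is convex, and linear between integers.

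A code consists of $n$-outputs $\omega_1,\dots,\omega_M$ and a POVM $\{\Lambda_m\}$. Its average error is $\epsilon=\frac1M\sum_m\operatorname{Tr}[\omega_m(\mathbb 1-\Lambda_m)]$. Let $\epsilon^*(n,M)$ be the minimum over codes, and $\epsilon_n^*(R):=\epsilon^*(n,\lceil e^{nR}\rceil)$.

We call $\mathcal N$ *covariant* if
$$\mathcal N(U_gXU_g^\dagger)=V_g\mathcal N(X)V_g^\dagger$$
for unitary representations $U,V$ of a compact group, with $V$ **irreducible**. An output $\tau$ is *greatest* if it majorizes every $1$-output. We identify $\tau$ with its vector of eigenvalues and write $\tau(j^n)=\prod_k\tau_{j_k}$.

The four families are as follows.

- *Entanglement-breaking* channels have the form $X\mapsto\sum_i\operatorname{Tr}[M_iX]\,|b_i\rangle\langle b_i|$, with a POVM $\{M_i\}$ and unit vectors $b_i$.
- *Hadamard* channels have an entanglement-breaking complementary channel.
- *Depolarizing* channels are $X\mapsto\nu X+(1-\nu)\operatorname{Tr}[X]\mathbb 1/d$, with $-1/(d^2-1)\le\nu\le1$.
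- *Unital qubit* channels, up to unitaries at the input and output, apply the four Pauli matrices with probabilities $p_1\ge p_2\ge p_3\ge p_4$. For these we put $\nu=2(p_1+p_2)-1$.

Channels in the last two families are covariant and have the greatest output
$$\tau_1=\nu+\frac{1-\nu}d,\qquad\tau_2=\dots=\tau_d=\frac{1-\nu}d .$$
Encoding and measuring in suitable bases turns them into the classical channel on $\mathbb Z_d$ with additive noise $\tau$. Their Choi matrix is positive definite exactly when $-1/(d^2-1)<\nu<1$, respectively $p_4>0$.

For a covariant channel, define
$$Z(\alpha):=\min_\rho\operatorname{Tr}[\mathcal N(\rho)^\alpha],\qquad E_0(s):=s\log d-(1+s)\log Z\Big(\frac1{1+s}\Big),$$
$$E_{\rm sp}(R):=\sup_{s\ge0}\{E_0(s)-sR\},\qquad E_{\rm r}(R):=\max_{0\le s\le1}\{E_0(s)-sR\}.$$
Let $H$ denote entropy and let $r$ be the least rank of a $1$-output. Put
$$C:=\log d-\min_\rho H(\mathcal N(\rho)),\qquad R_\infty:=\log(d/r).$$
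For covariant channels in our four families, $C$ is the capacity [11–14].

The critical rate is $R_{\rm cr}:=\inf\{R:E_{\rm sp}(R)=E_{\rm r}(R)\}$. The two exponents agree at all larger rates. Since $E_0(s)/s$ is nonincreasing and at least $R_\infty$, we have $R_\infty\le R_{\rm cr}\le E_0(1)$. Moreover, $E_0(1)=C$ forces a minimum-entropy output to have a flat spectrum, and then $R_\infty=C$. Hence $R_{\rm cr}<C$ whenever $R_\infty<C$.

### 2.2. Main Results

**Theorem 1 (Reliability Function).** *Let $\mathcal N$ be a covariant channel in one of the four families, and let $R\in(R_\infty,C)$. There is a constant $A$ such that, for all large $n$,*
$$e^{-nE_{\rm sp}(R)-A\sqrt n}\le\epsilon_n^*(R)\le2e^{-nE_{\rm r}(R)}.$$
*In particular, $-\frac1n\log\epsilon_n^*(R)\to E_{\rm sp}(R)$ for $R\in(R_{\rm cr},C)$.*

**Theorem 2 (Exact Sphere-Packing Bound).** *Let $\mathcal N$ be as in Theorem 1, with a greatest output. Let $R\in(R_\infty,C)$ and $s=|E_{\rm sp}'(R)|$. Suppose that*

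- *(a) $\mathcal N$ is a depolarizing or unital qubit channel, or*
- *(b) $\mathcal N$ has a positive definite Choi matrix.*

*Then there is $c>0$ such that, for all large $n$,*
$$\epsilon_n^*(R)\ge\frac{c}{n^{(1+s)/2}}\,e^{-nE_{\rm sp}(R)}.\tag{1}$$
*Without (a) or (b), the bound holds with $n^{(1+3s)/2}$ in the denominator. In all cases, if $R>R_{\rm cr}$, then the reverse of (1) holds with another constant.*

The version without (a) or (b) applies, for example, to the universal qubit cloners, which are $SU(2)$-covariant Hadamard channels [18].

For the third result, put $\epsilon_{\rm sp}(n,M):=T_{D/M}(\tau^{\otimes n})$. This is the finite-blocklength sphere-packing bound of the classical channel with noise $\tau$.

**Theorem 3 (All Blocklengths and Rates).** *Let $\mathcal N$ be a depolarizing or unital qubit channel with a positive definite Choi matrix. There is a constant $B$, depending only on $\mathcal N$, such that for all $n$, all $n$-outputs $\omega$ and all $u\ge0$,*
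$$T_u(\omega)\ge T_{Bu}(\tau^{\otimes n}).\tag{2}$$
*Consequently, for all $n$ and $M$,*
$$\epsilon^*(n,M)\ge\epsilon_{\rm sp}(n,M/B).\tag{3}$$
*For $M\le d^n$, the optimal success probability satisfies*
$$\frac1{2e}\le\frac{1-\epsilon^*(n,M)}{1-\epsilon_{\rm sp}(n,M)}\le B.\tag{4}$$

The conjecture of [16] is (2) with $B=1$.

## 3. Properties of the Output Spectrum

Besides $\log(1+x)$, we use the function
$$\varphi(x):=\begin{cases}x,&0\le x\le1,\\2\log x+1/x,&x\ge1.\end{cases}$$
It is $C^2$, increasing and concave, and
$$\max\{\min\{x,1\},\ \log(1+x),\ 2\log x\}\le\varphi(x)\le\min\{x,\ 1+2\log_+x\}.\tag{5}$$
Unlike the logarithm, it loses nothing on eigenvalues below $1$.

**Lemma 4 (Trace Inequalities).** *Let $X,G\ge0$, with spectral decomposition $G=\sum_ggQ_g$. The inequality*
$$\operatorname{Tr}f(G^{1/2}XG^{1/2})\ge\sum_g\operatorname{Tr}[Q_gf(gX)]$$
*holds (i) for $f(x)=\log(1+x)$, and (ii) for $f=\varphi$ if $G$ has at most two distinct eigenvalues.*

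The proof is in Appendix B.1. For $f(x)=x^\alpha$ with $0<\alpha<1$, this is the Araki–Lieb–Thirring inequality. Part (ii) resembles Heinävaara's comparison of classical and free convolution [19], which we do not use.

For an orthonormal basis $e$, let $\mathcal P_e$ be the map that multiplies off-diagonal entries by $\nu$. The next lemma is due to King [13, 14]. Appendix B.2 gives a short proof.

**Lemma 5 (Reduction to Dephasing).** *Let $\mathcal N$ be a depolarizing or unital qubit channel, and let $\rho_1$ be an input state. Then $\mathcal N$ is a finite convex combination of maps $X\mapsto W\mathcal P_e(X)W^\dagger$, where $W$ is unitary and $\langle e_j|\rho_1|e_j\rangle=1/d$ for all $j$.*

Put $\Phi_t(\omega):=\operatorname{Tr}[(t\omega)\wedge1]$.

**Lemma 6 (Removing One Channel Use).** *Let $\mathcal N$ be a depolarizing or unital qubit channel, and let $\gamma=\min_j\tau_j$. For every $n$-output $\omega$, there is a random $(n-1)$-output $\omega'$ such that, for all $t>0$, $\theta\in(0,\infty]$ and $f\in\{\log(1+\cdot),\varphi\}$,*
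$$\operatorname{Tr}f\big(t(\omega\wedge\theta)\big)\ge\mathbb E\sum_{j=1}^d\operatorname{Tr}f\big(t\tau_j(\omega'\wedge\theta)\big),\tag{6}$$
$$\Phi_t(\omega)\ge d\,\mathbb E\,\Phi_{\gamma t}(\omega').\tag{7}$$

*Proof.* Write $\omega=(\mathcal N\otimes\mathrm{id})(\xi)$ with $\xi=(\mathrm{id}\otimes\mathcal N^{\otimes(n-1)})(\rho)$. Apply Lemma 5 to the first marginal of $\rho$. The left sides of (6) and (7) are concave and unitarily invariant in $\omega$. It therefore suffices to treat each $(\mathcal P_e\otimes\mathrm{id})(\xi)$ and then average.

Write the blocks of $\xi$ in the basis $e$ as $\xi_{ij}=Y_i^\dagger Y_j$. Each $\omega_i:=d\,\xi_{ii}$ is an $(n-1)$-output. Let $Q=|\eta\rangle\langle\eta|\otimes\mathbb 1$, where $\eta=d^{-1/2}(1,\dots,1)$, and put
$$G=\tau_1Q+\tau_2(\mathbb 1-Q),\qquad Y=\bigoplus_iY_i,\qquad X=d\,YY^\dagger.$$
Then $(\mathcal P_e\otimes\mathrm{id})(\xi)=d\,Y^\dagger GY$ has the same nonzero spectrum as $G^{1/2}XG^{1/2}$. The $i$th diagonal block of $X$ has the same nonzero spectrum as $\omega_i$. Let $\omega'=\omega_i$ with $i$ uniform.

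The operator $G^{1/2}(X\wedge\theta)G^{1/2}$ is at most $G^{1/2}XG^{1/2}$ and at most $\theta\mathbb 1$. Its ordered eigenvalues are thus at most those of $(G^{1/2}XG^{1/2})\wedge\theta$. Apply Lemma 4 to $t(X\wedge\theta)$. Every diagonal block of $Q$ equals $\mathbb 1/d$, so we obtain (6).

Finally, $G^{1/2}XG^{1/2}$ has the spectrum of $X^{1/2}GX^{1/2}\ge\gamma X$. This gives (7). ∎

Iterating (6) with $\theta=\infty$ yields
$$\operatorname{Tr}f(t\omega)\ge\operatorname{Tr}f(t\tau^{\otimes n}).\tag{8}$$
For $f=\log(1+\cdot)$, this is the determinant inequality of [16].

For a general channel, let $\ell_n(t)$ be the minimum of $\operatorname{Tr}\log(\mathbb 1+t\omega)$ over all $n$-outputs. This function is concave in $t$, and $\ell_n(0)=0$. Let $\mathcal G$ be the compact set of spectra of $1$-outputs.

**Lemma 7 (Chain Rule).** *For a channel in any of the four families,*
$$\ell_n(t)\ge\min_{g\in\mathcal G}\sum_j\ell_{n-1}(tg_j).\tag{9}$$
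*If it has a greatest output $\tau$, then $\ell_n(t)\ge\operatorname{Tr}\log(\mathbb 1+t\tau^{\otimes n})$.*

*Proof.* For depolarizing and unital qubit channels, use (6).

Let $\mathcal N$ be entanglement-breaking. An $n$-output has the form $\omega=\sum_iq_i|b_i\rangle\langle b_i|\otimes\omega_i$, where the $\omega_i$ are $(n-1)$-outputs. Put $K=\sum_i\sqrt{q_i}\,|b_i\rangle\langle i|$. Then $KK^\dagger$ is a $1$-output, with spectrum $g$ say. Hence $K^\dagger K=\sum_jg_j|a_j\rangle\langle a_j|$ with orthonormal $a_j$, the sum running over $g_j>0$.

The state $\omega$ has the nonzero spectrum of $G^{1/2}XG^{1/2}$, where $G=K^\dagger K\otimes\mathbb 1$ and $X=\bigoplus_i\omega_i$. By Lemma 4(i),
$$\operatorname{Tr}\log(\mathbb 1+t\omega)\ge\sum_{j}\sum_i|\langle i|a_j\rangle|^2\operatorname{Tr}\log(\mathbb 1+tg_j\omega_i)\ge\sum_j\ell_{n-1}(tg_j).$$

Let $\mathcal N$ be Hadamard. By concavity, the minimum defining $\ell_n$ and the minimum in (9) are attained at pure inputs. On pure inputs, complementary channels have the same nonzero output spectrum. Thus (9) follows from the entanglement-breaking case.

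If $\tau$ is greatest, concavity of $\ell_{n-1}$ shows that it attains the minimum in (9). Induction proves the last claim. ∎

The logarithm is unbounded, which costs a power of $n$ in the pre-factor. The next two lemmas remove this loss in different ways.

**Lemma 8 (Truncation).** *In the setting of Lemma 6, assume $\gamma>0$. Let $\mathcal A_m\subseteq\{1,\dots,d\}^m$ for $1\le m\le n$, and suppose that each word in $\mathcal A_{m+1}$ extends a word in $\mathcal A_m$. Then every $n$-output satisfies*
$$(\log2)\,\#\{j^n\in\mathcal A_n:t\tau(j^n)\ge1\}\le\Phi_t(\omega)\Big(1+\frac{\log(1/\gamma)}\gamma\sum_{m=1}^n\frac{|\mathcal A_m|}{d^m}\Big).$$

*Proof.* Repeated use of Lemma 6 gives random outputs $\omega_0=\omega,\omega_1,\dots,\omega_n=1$. Let $\mathcal A_0$ consist of the empty word. Put $\theta_m=1/(t\gamma^m)$ and
$$J_m=\sum_{j^m\in\mathcal A_m}\mathbb E\operatorname{Tr}\log\big(\mathbb 1+t\tau(j^m)(\omega_m\wedge\theta_m)\big).$$
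Then $J_0\le\Phi_t(\omega)$. By (6), $J_{m-1}$ is at least the expression for $J_m$ with $\theta_{m-1}$ in place of $\theta_m$.

Raising the cutoff to $\theta_m$ adds at most $\log(1/\gamma)$ for each word and each eigenvalue of $\omega_m$ above $\theta_{m-1}$. There are at most $\gamma^{-1}\Phi_{t\gamma^m}(\omega_m)$ such eigenvalues. By (7), $\mathbb E\,\Phi_{t\gamma^m}(\omega_m)\le d^{-m}\Phi_t(\omega)$. Therefore
$$J_m\le J_{m-1}+\frac{\log(1/\gamma)}\gamma\,\frac{|\mathcal A_m|}{d^m}\,\Phi_t(\omega).$$
Since $\tau(j^n)\ge\gamma^n$, each word of $\mathcal A_n$ with $t\tau(j^n)\ge1$ contributes at least $\log2$ to $J_n$. ∎

**Lemma 9 (Absence of Spectral Gaps).** *Let $\mathcal N$ be any channel with a positive definite Choi matrix. For integers $1\le k\le D/4$, put $w(k)=\sqrt{n/\log(D/2k)}$. There are constants $b,A_1$, depending only on $\mathcal N$, such that every $n$-output satisfies*
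$$\log(\lambda_k/\lambda_{2k})\le b\,w(k),\tag{10}$$
$$\operatorname{Tr}\varphi(t\omega)\le tT_k(\omega)+A_1k\,w(k)\qquad\text{for all }t>0.\tag{11}$$

*Proof.* Let $\mathcal R_i$ replace the $i$th output system by $\mathbb 1/d$. For some $\delta>0$, the map $X\mapsto\mathcal N(X)-\delta\operatorname{Tr}[X]\mathbb 1/d$ is completely positive. Hence $\omega\ge\delta\mathcal R_i(\omega)$ for all $i$, and in particular $\omega>0$.

The map $\mathcal R_i$ averages the conjugations by the $d^2$ Weyl unitaries on system $i$. For each such $U$, both $U\omega U^\dagger$ and $U^\dagger\omega U$ are therefore at most $(d^2/\delta)\,\omega$. Operator monotonicity of the logarithm gives
$$\|[\log\omega,U]\|_\infty\le b_0:=\log(d^2/\delta).$$

Let $\Delta=\log(\lambda_k/\lambda_{2k})$, which we may assume is positive. Put $F=\big(\Delta^{-1}\log_+(\omega/\lambda_{2k})\big)\wedge1$. Then $\operatorname{rank}F\le2k$ and $\operatorname{Tr}F^2\ge k$.

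In an eigenbasis of $\omega$, each entry of $[F,U]$ is at most $\Delta^{-1}$ times the corresponding entry of $[\log\omega,U]$ in modulus. It vanishes unless its row or column is among the first $2k$. Every row and column of $[\log\omega,U]$ has norm at most $b_0$. Thus
$$\|F-\mathcal R_i(F)\|_2^2\le\max_U\|[F,U]\|_2^2\le4kb_0^2/\Delta^2.$$
Theorem 14 in Appendix A now gives $c_dk\log(D/2k)\le4nkb_0^2/\Delta^2$. This proves (10).

For (11), put $\beta=bw(k)$ and $z=\log_+(t\lambda_k)$. Since $w$ is increasing, (10) gives $\log(\lambda_i/\lambda_k)\le\beta\lceil\log_2(k/i)\rceil$ for $i\le k$. These ceilings sum to at most $3k$. By (5),
$$\sum_{i\le k}\varphi(t\lambda_i)\le k(1+2z+6\beta).$$
For $k<i\le2k$, we have $\log_+(t\lambda_i)\ge z-\beta$. Also $\varphi(x)\le x+3-2\log_+x$, by (5) and $4\log_+x\le x+2$. Hence
$$\varphi(t\lambda_i)\le t\lambda_i+3-2z+2\beta.$$
For $i>2k$, use $\varphi(x)\le x$. On summing, the terms in $z$ cancel:
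$$\operatorname{Tr}\varphi(t\omega)\le tT_k(\omega)+k(4+8\beta).$$
Since $w(k)\ge(\log d)^{-1/2}$, this proves (11). ∎

The product spectrum obeys a matching estimate, proved in Appendix B.3.

**Lemma 10 (Product Spectrum).** *Let $\tau$ be the greatest output of a depolarizing or unital qubit channel, with $\tau>0$ and $\tau_1\ne\tau_2$. Let $y_1\ge\dots\ge y_D$ be the eigenvalues of $\tau^{\otimes n}$. There is $c_0>0$ such that, for all $n$ and $1\le m\le D$,*
$$\sum_{i\le m}\varphi(y_i/y_m)\ge c_0\,m\sqrt{n/\log(2D/m)}.$$

## 4. Proofs of the Main Results

We begin with two one-shot bounds. The first is a form of the hypothesis-testing converse [20].

**Lemma 11 (Hypothesis Testing Reduction).** *Every code of size $M$ and average error $\epsilon$ satisfies, for all $t>0$,*
$$t\epsilon\ge\ell_n(t)-\frac DM\log(1+t),\qquad t\epsilon\ge\min_\omega\Phi_t(\omega)-\frac DM,$$
*where the minimum is over $n$-outputs.*

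*Proof.* If $0\le f(x)\le\min\{x,a\}$ on $[0,t]$, then
$$\operatorname{Tr}f(t\omega_m)\le t\operatorname{Tr}[\omega_m(\mathbb 1-\Lambda_m)]+a\operatorname{Tr}\Lambda_m.$$
Average over $m$, using $\sum_m\operatorname{Tr}\Lambda_m=D$. Take $f(x)=\log(1+x)$ and $f(x)=\min\{x,1\}$. ∎

**Lemma 12 (Random Coding).** *Let $\mathcal N$ be covariant, let $\tau$ be any $1$-output, and let $y_i$ be the eigenvalues of $\tau^{\otimes n}$. For every $\theta>0$,*
$$\epsilon_n^*(R)\le\sum_{y_i<\theta}y_i+\frac{e^{nR}}D\Big(\sum_{y_i\ge\theta}\sqrt{y_i}\Big)^2.$$

The proof is in Appendix B.4.

### 4.1. Proof of Theorem 1

*Upper bound.* Let $s\in[0,1]$ attain $E_{\rm r}(R)$, put $\alpha=1/(1+s)$, and let $\tau$ attain $Z=Z(\alpha)$. The two sums in Lemma 12 are at most $\theta^{1-\alpha}Z^n$ and $\theta^{1/2-\alpha}Z^n$. The choice $\theta^\alpha=e^{nR}Z^n/D$ gives $2e^{-nE_{\rm r}(R)}$. This exponent is also available from [6–8].

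*Lower bound.* The chain rule reduces the problem to a classical one in which the noise distribution is chosen adaptively. We handle that problem by a change of measure, as in [21, 22].

By compactness, $\zeta:=\min_\rho\lambda_r(\mathcal N(\rho))>0$. Hence $Z(\alpha)\ge r\zeta^\alpha$ and $E_0(s)\le sR_\infty+\log(1/\zeta)$. Put
$$R_1=\frac{R+R_\infty}2,\qquad\bar s=\frac{\log(1/\zeta)}{R_1-R_\infty},\qquad A_0=2(1+\bar s)\sqrt d,\qquad R'=R-\frac{2A_0}{\sqrt n}.$$
Take $n$ large enough that $R'\ge R_1$. Then $E_0(s)-sR'\ge0$ forces $s\le\bar s$. It follows that
$$E:=E_{\rm sp}(R')\le E_{\rm sp}(R)+2A_0\bar s/\sqrt n.\tag{12}$$

Put $h=\log d-R'$, so that $h<\log r$, and let $t=e^{n(h+E)}$. Iterating (9) produces a distribution $p$ on $\{1,\dots,d\}^n$, all of whose conditional distributions $p(\cdot|j^{k-1})$ lie in $\mathcal G$, such that
$$\ell_n(t)\ge\sum_{j^n}\log(1+tp(j^n))\ge(\log2)\sum_{j^n}\min\{1,tp(j^n)\}.\tag{13}$$

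To each $g\in\mathcal G$ we associate a distribution $v$. If $H(g)\ge h$, take $v=g$ and $s=0$. Otherwise, choose $s>0$ so that $v\propto g^{1/(1+s)}$ has entropy $h$. This is possible because $g$ has at least $r$ nonzero entries.

In both cases, on the support of $g$,
$$\log(v/g)=-s\log v-(1+s)\log\sum_jg_j^{1/(1+s)}.$$
The mean of this quantity under $v$ is nonnegative and at most $E_0(s)-sR'\le E$. In particular $s\le\bar s$. Since $x\log^2x\le1$ on $[0,1]$, the variances of $\log v$ and $\log(v/g)$ under $v$ are at most $d$ and $\bar s^2d$.

Let $q$ be obtained from $p$ by replacing each conditional distribution $g$ with its $v$. Apply Chebyshev's inequality to the martingale parts of $\log q$ and $\log(q/p)$. With $q$-probability at least $1/2$,
$$q(j^n)\le e^{-nh+A_0\sqrt n}\qquad\text{and}\qquad p(j^n)\ge q(j^n)e^{-nE-A_0\sqrt n}.$$
On this event, $\min\{1,tp(j^n)\}\ge q(j^n)e^{nh-A_0\sqrt n}$. Thus (13) gives
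$$\ell_n(t)\ge\tfrac12(\log2)\,e^{nh-A_0\sqrt n}.$$
On the other hand, $D/M\le e^{nh-2A_0\sqrt n}$ and $\log(1+t)=O(n)$. Lemma 11 yields $\epsilon_n^*(R)\ge\frac14e^{-nE-A_0\sqrt n}$ for large $n$. Together with (12), this proves the theorem. ∎

### 4.2. Proof of Theorem 2

Since $\tau$ is greatest, $Z(\alpha)=\operatorname{Tr}\tau^\alpha$. Since $R_\infty<C$, its nonzero eigenvalues are not all equal.

Put $h=\log d-R$ and $E=E_{\rm sp}(R)$. Differentiating $E_0$ shows that the supremum defining $E$ is attained at the unique $s$ for which $v\propto\tau^{1/(1+s)}$ has entropy $h$. This $s$ equals $|E_{\rm sp}'(R)|$, and $s<1$ exactly when $R>R_{\rm cr}$.

For words in the support of $\tau$, put $S_m=\log v(j^m)+mh$. Under $v^{\otimes n}$, this is a centered random walk with nonconstant steps, and
$$v(j^n)=e^{S_n-nh},\qquad\tau(j^n)=e^{(1+s)S_n-n(h+E)}.\tag{14}$$
Below, $c$ and $c_i$ denote positive constants that depend only on $\mathcal N$ and $R$.

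*Upper bound.* Suppose $s<1$. Apply Lemma 12 with $\theta=e^{(1+s)x-n(h+E)}$. By (14) and Lemma 13 in Appendix A,
$$\begin{aligned}\epsilon_n^*(R)&\le e^{-nE}\Big(\mathbb E[e^{sS_n};S_n<x]+\big(\mathbb E[e^{-(1-s)S_n/2};S_n\ge x]\big)^2\Big)\\&\le c\,e^{-nE}\Big(\frac{e^{sx}}{\sqrt n}+\frac{e^{-(1-s)x}}n\Big).\end{aligned}$$
The choice $x=-\frac12\log n$ gives the reverse of (1).

*Lower bound.* For $|x|\le\sqrt n$, put $t=e^{n(h+E)-(1+s)x}$. Then $t\tau(j^n)\ge1$ exactly when $S_n\ge x$. We claim that, for large $n$,
$$t\epsilon_n^*(R)\ge c_1e^{nh}\Big(\frac{c_2e^{-x}}{\sqrt n}-Y_n\Big),\tag{15}$$
where $Y_n$ is a positive constant under (a) or (b), and a constant multiple of $n$ otherwise.

Given (15), choose $x$ so that $c_2e^{-x}/\sqrt n=2Y_n$. Then $x=O(\log n)$, and
$$\epsilon_n^*(R)\ge c_1Y_ne^{(1+s)x-nE}=c\,Y_n^{-s}\,n^{-(1+s)/2}e^{-nE},$$
as required. It remains to prove (15).

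*The general case.* Let $L$ be the constant of Lemma 13. By that lemma and (14), at least $c\,e^{nh-x}/\sqrt n$ words have $S_n\in[x,x+L]$. Lemma 7 then gives
$$\ell_n(t)\ge c_2e^{nh-x}/\sqrt n.\tag{16}$$
Since $D/M\le e^{nh}$ and $\log(1+t)=O(n)$, Lemma 11 proves (15).

*Case (b).* Put $k=\lceil2e^{nh}\rceil$. At least half of the messages have $\operatorname{Tr}\Lambda_m\le k$, and hence have error at least $T_k(\omega_m)$. Since $R>0$, for large $n$ we have $k\le D/4$ and $w(k)=O(1)$. By (5) and (11),
$$tT_k(\omega_m)\ge\ell_n(t)-c\,e^{nh}.$$
Together with (16), this proves (15).

*Case (a).* Here $R_\infty<C$ implies $\tau>0$. For a constant $a>0$, let
$$\mathcal A_m=\{j^m:S_l\ge-lR/2-a\ \text{ for all }l\le m\}.$$
Each word in $\mathcal A_m$ has $v(j^m)\ge e^{-m(h+R/2)-a}$. Therefore $|\mathcal A_m|\le e^{a-mR/2}d^m$, and the sum in Lemma 8 is bounded uniformly in $n$.

Hoeffding's inequality gives $\Pr\{S_l<-lR/2-a\}\le e^{-c_3(l+a)}$. For $l\le n/2$, conditionally on the first $l$ steps, the event $S_n\in[x,x+L]$ has probability at most $c_4/\sqrt n$ by Lemma 13. Hence
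$$\Pr\{S_n\in[x,x+L],\ j^n\notin\mathcal A_n\}\le\frac{c_4}{\sqrt n}\sum_{l\le n/2}e^{-c_3(l+a)}+\sum_{l>n/2}e^{-c_3(l+a)}\le\frac{c_5e^{-c_3a}}{\sqrt n},$$
with $c_3,c_4,c_5$ independent of $a$.

Fix $a$ so large that this is at most half the lower bound in Lemma 13. Then at least $c\,e^{nh-x}/\sqrt n$ words of $\mathcal A_n$ have $t\tau(j^n)\ge1$. By Lemma 8, every $n$-output satisfies $\Phi_t(\omega)\ge c_2e^{nh-x}/\sqrt n$. The second bound of Lemma 11 proves (15). ∎

### 4.3. Proof of Theorem 3

If $\tau_1=\tau_2$, every output is maximally mixed, and (2) holds with $B=1$. Otherwise, fix an integer $B\ge\max\{4,A_1/c_0\}$.

First let $k\ge1$ be an integer with $m:=Bk\le D$, and put $t=1/y_m$. By (11), by (8) with $f=\varphi$, and by Lemma 10,
$$\begin{aligned}tT_k(\omega)+A_1kw(k)&\ge\operatorname{Tr}\varphi(t\omega)\ge\operatorname{Tr}\varphi(t\tau^{\otimes n})\\&\ge tT_m(\tau^{\otimes n})+c_0Bk\sqrt{n/\log(2D/m)}.\end{aligned}$$
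The last step uses $\varphi(x)=x$ on $[0,1]$. Since $2D/m\le D/2k$, the square root is at least $w(k)$. Hence $T_k(\omega)\ge T_{Bk}(\tau^{\otimes n})$.

This inequality is trivial for $k=0$ and for $Bk>D$. Between integers, the left side of (2) is linear and the right side is convex. So (2) holds for all $u$.

For any code, (2) and convexity give
$$\epsilon\ge\frac1M\sum_mT_{B\operatorname{Tr}\Lambda_m}(\tau^{\otimes n})\ge T_{BD/M}(\tau^{\otimes n}),$$
which is (3). The function $u\mapsto1-T_u(\tau^{\otimes n})$ is concave and vanishes at $0$. This gives the upper bound in (4).

For the lower bound, use a uniformly random code on the classical channel with noise $\tau$. Let $k=\lfloor D/M\rfloor\ge D/2M$. Decode to a codeword if it is the only one whose difference from the received word is among the $k$ most likely noise patterns. The mean success probability is at least
$$(1-T_k(\tau^{\otimes n}))(1-1/M)^{M-1}\ge\frac{1-\epsilon_{\rm sp}(n,M)}{2e}.\qquad∎$$

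## 5. Discussion

For irreducibly covariant channels in the four families, entangled codewords do not improve the error exponent above the critical rate. For depolarizing and unital qubit channels, they do not improve the order of the pre-factor either. This answers the question of [1] for these two families, up to a constant factor.

Theorem 3 treats error exponents, fixed error probabilities and the strong converse regime with one inequality. When $\tau$ is not maximally mixed, $ky_k=O(n^{-1/2})$ uniformly in $k$ [16, Eq. (60)]. Thus (2) implies the additive majorization bound of [16] for the channels it covers.

Several questions remain open. We have not proved (2) with $B=1$, or for singular Choi matrices. Without a greatest output, our pre-factor is only $e^{-O(\sqrt n)}$. Our results do not cover reducible output representations. Below the critical rate, the converses remain valid but we do not claim that they are tight.

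## Appendix A. Two Standard Inequalities

**Lemma 13 (Local Estimates).** *Let $S_n$ be a sum of $n$ i.i.d. centered, nonconstant, finitely valued random variables. There are $L,c,c'>0$ such that:*

- *$\Pr\{x\le S_n\le x+L\}\le c'/\sqrt n$ for all $n$ and $x$;*
- *$\Pr\{x\le S_n\le x+L\}\ge c/\sqrt n$ for all large $n$ and $|x|\le\sqrt n$.*

*For each $\beta>0$, we have $\mathbb E[e^{-\beta|S_n-x|}]=O(n^{-1/2})$ uniformly in $x$.*

*Proof.* By the Berry–Esseen theorem, these probabilities differ from their Gaussian counterparts by $O(n^{-1/2})$, with a constant independent of $x$ and $L$. Choose $L$ large enough that the Gaussian term dominates for $|x|\le\sqrt n$. For the last claim, sum the upper bound over consecutive intervals. ∎

The tensor powers of the depolarizing semigroup satisfy a logarithmic Sobolev inequality with a constant independent of $n$.

**Theorem 14 ([23, 24]).** *For each $d\ge2$, there is $c_d>0$ such that, for all $n$ and all nonzero $F\ge0$ on $(\mathbb C^d)^{\otimes n}$,*
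$$\sum_{i=1}^n\|F-\mathcal R_i(F)\|_2^2\ge c_d\operatorname{Tr}[F^2]\Big(\log D-H\big(F^2/\operatorname{Tr}F^2\big)\Big).$$

In particular, the left side is at least $c_d\operatorname{Tr}[F^2]\log(D/\operatorname{rank}F)$.

## Appendix B. Proofs of Miscellaneous Lemmas

### B.1. Proof of Lemma 4

By continuity, assume $X>0$.

(i) Let $X=\sum_xxP_x$ be the spectral decomposition. The Golden–Thompson inequality gives, for $u>0$,
$$\operatorname{Tr}e^{-u(X^{-1}+G)}\le\sum_{x,g}e^{-u(1/x+g)}\operatorname{Tr}[P_xQ_g].$$
Using $\log y=\int_0^\infty(e^{-u}-e^{-uy})\,du/u$, we obtain
$$\log\det(X^{-1}+G)\ge\sum_{x,g}\log(1/x+g)\operatorname{Tr}[P_xQ_g].$$
Adding $\log\det X$ to both sides proves the claim.

(ii) By continuity and rescaling, assume $G=aQ+(\mathbb 1-Q)$, with $Q$ a projection and $a\ge1$. For $0\le u\le\log a$, put
$$X_u=e^{uQ/2}Xe^{uQ/2},\qquad\sigma=ae^{-u}\ge1,$$
$$J(u)=\operatorname{Tr}[Q\varphi(\sigma X_u)]+\operatorname{Tr}[(\mathbb 1-Q)\varphi(X_u)].$$
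The claim is $J(\log a)\ge J(0)$.

Work in an eigenbasis of $X_u$, with eigenvalues $x_i$. The derivative of $X_u$ has entries $\frac12(x_i+x_j)Q_{ij}$, and $Q_{ii}=\sum_j|Q_{ij}|^2$. Put $\psi(x)=x\varphi'(x)$ and
$$\kappa(x,y)=\frac{x+y}2\cdot\frac{\varphi(x)-\varphi(y)}{x-y}-\frac{\psi(x)+\psi(y)}2,\qquad\kappa(x,x)=0.$$
By the divided-difference formula for derivatives of matrix functions,
$$\frac d{du}\operatorname{Tr}[Q\varphi(\sigma X_u)]=\sum_{i,j}|Q_{ij}|^2\kappa(\sigma x_i,\sigma x_j),$$
$$\frac d{du}\operatorname{Tr}[(\mathbb 1-Q)\varphi(X_u)]=-\sum_{i,j}|Q_{ij}|^2\kappa(x_i,x_j).$$
It therefore suffices to show that $\kappa(\sigma x,\sigma y)$ is nondecreasing in $\sigma$. For $x>y>0$,
$$\frac{\partial}{\partial\sigma}\kappa(\sigma x,\sigma y)\Big|_{\sigma=1}=\frac{x+y}2\cdot\frac{\psi(x)-\psi(y)}{x-y}-\frac{x\psi'(x)+y\psi'(y)}2.$$
Here $\psi(x)=x$ for $x\le1$, and $\psi(x)=2-1/x$ for $x\ge1$. The expression vanishes if $x,y\le1$ or if $x,y\ge1$. If $y<1<x$, it equals
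$$\frac{(x-1)(1-y)}{x-y}\ge0.\qquad∎$$

### B.2. Proof of Lemma 5

*Depolarizing channels.* Work in an eigenbasis of $\rho_1$. Let $e$ be the Fourier basis multiplied by a diagonal matrix of independent uniform cube roots of unity. Then $\langle e_j|\rho_1|e_j\rangle=1/d$.

Averaging over the phases gives
$$\mathbb E\sum_j\langle e_j|X|e_j\rangle\,|e_j\rangle\langle e_j|=\frac1d\big(\operatorname{Tr}[X]\mathbb 1+X-\operatorname{diag}X\big).$$
Thus $\mathbb E\,\mathcal P_e$ agrees with $\mathcal N$ on diagonal matrices, and multiplies off-diagonal entries by $\tau_1$.

It remains to multiply these entries by $\mu=\nu/\tau_1$, which lies in $[-1/(d-1),1]$. Let $\mathsf Z$ be the diagonal matrix of the $d$th roots of unity. The required map is the unitary mixture
$$X\mapsto\frac{1+(d-1)\mu}dX+\frac{1-\mu}d\sum_{k=1}^{d-1}\mathsf Z^kX\mathsf Z^{-k}.$$

*Unital qubit channels.* We may assume that $\mathcal N$ is a Pauli channel. Identify $SU(2)$ with the unit sphere in the real span of $\mathbb 1,i\sigma_x,i\sigma_y,i\sigma_z$. The map $X\mapsto WXW^\dagger$ depends linearly on the real $4\times4$ matrix $WW^{\mathsf T}$. Under this correspondence, $\mathcal N$ is a diagonal matrix $P$ with eigenvalues $p_1,\dots,p_4$.

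Let the Bloch vector of $\rho_1$ be parallel to the unit vector $z$. Call a pair $(W,W')$ of unit vectors *good* if $W'$ is orthogonal to both $W$ and $iW\sigma_z$, where $\sigma_z$ now denotes the Pauli matrix along $z$. Then $W'=iW\sigma_a$ for a unit vector $a\perp z$. The matrix
$$\tau_1WW^{\mathsf T}+\tau_2W'W'^{\mathsf T}\tag{17}$$
corresponds to $X\mapsto W\mathcal P_e(X)W^\dagger$, where $e$ is the eigenbasis of $\sigma_a$. In this basis, $\langle e_j|\rho_1|e_j\rangle=1/2$.

We show that $P$ is in the convex hull of the matrices (17). Let $K$ be real symmetric, with eigenvalues $k_1\ge\dots\ge k_4$, and let $W$ be a top eigenvector. The plane of good partners $W'$ meets the span of the top three eigenvectors. For a unit vector $W'$ in that intersection,
$$\tau_1W^{\mathsf T}KW+\tau_2W'^{\mathsf T}KW'\ge(p_1+p_2)k_1+(p_3+p_4)k_3\ge\sum_ip_ik_i\ge\operatorname{Tr}[KP].$$
So no hyperplane separates $P$ from this compact convex hull. ∎

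### B.3. Proof of Lemma 10

Put $q=m/D$, $l=\log(2/q)$ and $w=\sqrt{n/l}$. Every summand is at least $1$, so we may assume that $w$ exceeds a large constant.

For a uniformly chosen eigenvalue $y$, we have
$$\log y=\text{const}+|\log(\tau_1/\tau_2)|\,X,$$
where $X$ is binomial with parameters $n$ and $\pi\in\{1/d,1-1/d\}$. Let $x$ be the value corresponding to $y_m$, so that $\Pr\{X\ge x\}\ge q$. By Hoeffding's inequality, $\Pr\{X>n\pi+\sqrt{nl}\}\le e^{-2l}\le q/4$. Hence
$$\Pr\{x\le X\le n\pi+\sqrt{nl}\}\ge3q/4.$$

For $0\le j\le n\pi+3\sqrt{nl}=n(\pi+3/w)$,
$$\frac{\Pr\{X=j+1\}}{\Pr\{X=j\}}=\frac{(n-j)\pi}{(j+1)(1-\pi)}\ge1-\frac{c'}w,$$
where $c'\ge1$ depends only on $d$. Put $u=\lfloor w/(3c')\rfloor$, so that $1\le u\le2\sqrt{nl}$. Shifting each value by $u$ gives
$$\Pr\{X\ge x+u\}\ge\Big(1-\frac{c'}w\Big)^u\,\frac{3q}4\ge\frac q2.$$
Thus at least $m/2$ indices $i\le m$ have $\log(y_i/y_m)\ge u|\log(\tau_1/\tau_2)|$. The claim follows from $\varphi(x)\ge2\log x$. ∎

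### B.4. Proof of Lemma 12

We adapt the square-root measurement estimate used for pure states in [25]; compare the order-$1/2$ bound in [8]. We first show that for any $F_1,\dots,F_M\ge0$, there is a POVM with
$$\sum_m\operatorname{Tr}[F_m^2(\mathbb 1-\Lambda_m)]\le\sum_{m\ne m'}\operatorname{Tr}[F_mF_{m'}].\tag{18}$$

Let $Y=(F_1^{1/2},\dots,F_M^{1/2})$ be a block row, and put $\Gamma=Y^\dagger Y$ and $F=\bigoplus_mF_m$. Take the polar decomposition $Y=U\Gamma^{1/2}$, with $U=(U_1,\dots,U_M)$. The operators $\Lambda_m=U_mU_m^\dagger$ sum to at most $\mathbb 1$. Completing them to a POVM can only reduce the error.

We have $U_m^\dagger F_m^{1/2}=(\Gamma^{1/2})_{mm}$. Expanding $\|U_m^\dagger F_m-F_m\|_2^2\ge0$ and summing gives
$$\sum_m\operatorname{Tr}[F_m^2\Lambda_m]\ge2\operatorname{Tr}[F^{3/2}\Gamma^{1/2}]-\operatorname{Tr}F^2.$$
Apply the scalar inequality $2x^{3/2}y^{1/2}\ge3xy-y^2$ to the spectral decompositions of $F$ and $\Gamma$. It yields
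$$2\operatorname{Tr}[F^{3/2}\Gamma^{1/2}]\ge3\operatorname{Tr}[F\Gamma]-\operatorname{Tr}\Gamma^2=2\operatorname{Tr}F^2-\sum_{m\ne m'}\operatorname{Tr}[F_mF_{m'}].$$
This proves (18).

For each message, let $\mathbf V_m=V_{g_1}\otimes\dots\otimes V_{g_n}$, with all group elements independent and Haar distributed. By covariance, $\omega_m=\mathbf V_m\tau^{\otimes n}\mathbf V_m^\dagger$ is an $n$-output. Let $F_m$ be $\omega_m^{1/2}$ restricted to the eigenspaces where $\omega_m\ge\theta$. Then $\omega_m-F_m^2\ge0$ has trace $\sum_{y_i<\theta}y_i$. By Schur's lemma,
$$\mathbb EF_m=\frac{\mathbb 1}D\sum_{y_i\ge\theta}\sqrt{y_i}.$$
Take expectations in (18), divide by $M$, and use $M-1\le e^{nR}$. ∎
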